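# Tolerance of the splay state to heterogeneity in networks of pulse-coupled neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how different the input currents of $N$ globally pulse-coupled neurons can be if the splay state is to survive as a stable locked state, in which each neuron fires once per common period. We consider $\alpha$-pulses, finite coupling, and a velocity field whose jump at the reset has the stabilizing sign, and we assume that the mean-field modes are stable. For large $N$ the answer is set, up to a constant factor, by the largest gap $\Delta$ in the sorted list of currents. With an explicit constant $J$, a stable locked state with a nearly constant field exists if $\Delta\le J/(100N^3)$ and does not exist if $\Delta\ge 3J/N^3$. The total spread of the currents in such a state is at most $(1/6+o(1))J/N^2$, and the constant $1/6$ is sharp. For excitatory, uniformly suprathreshold leaky integrate-and-fire neurons with bounded currents, both upper bounds hold for every stable locked state, at any fixed pulse width.

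## 1 Introduction

The splay state, in which identical neurons fire one after another at equal intervals, is the simplest asynchronous regime of a pulse-coupled network. Its long-wavelength (LW) perturbations are described by the mean-field theory of Abbott and van Vreeswijk [1]. Its short-wavelength (SW) perturbations require a finite-size analysis [2,3]. Olmi, Politi and Torcini [4] carried this out for $\alpha$-pulses and a general velocity field. They found that the SW Floquet exponents are of order $N^{-2}$, are proportional to the jump of the field at the reset, and otherwise have a universal form. Other pulse shapes are discussed in [5].

These results concern identical neurons. Chow [6] showed that stable locked states can persist when the input currents are made slightly different, and that they are lost when the differences grow. For Kuramoto oscillators with evenly spaced frequencies, the locking threshold has a positive limit as $N\to\infty$ [7], whereas synchrony in large excitatory pulse-coupled networks can be broken by arbitrarily weak disorder [8]. To our knowledge, the threshold has not been determined for the splay state.

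The spectrum alone does not give it. Heterogeneous neurons can fire in $(N-1)!$ cyclic orders, and a very small detuning already changes the intervals between spikes by an amount comparable to their length.

In this paper we show that, when the homogeneous network is stable at both long and short wavelengths, locking near the asynchronous regime is governed by the *largest gap* between the sorted currents. The critical gap is of order $N^{-3}$. Thus a single outlier can prevent locking, although suitably graded currents can lock over a range $N$ times wider. We also find the largest such range exactly, to leading order. Expressed as a spread of firing rates, it equals the smallest damping rate in the spectrum of [4].

The mechanism is the following. In a locked state the current of a neuron is a periodic function of its firing time. Where this function increases, a neuron is individually unstable and is held in place only by the SW stiffness, which is of order $N^{-2}$. The function must nevertheless climb across every gap in the list of currents between two successive spikes, that is, in a time of order $N^{-1}$. The main difficulty in making this rigorous is that the linearized dynamics is not symmetric, so a test vector does not by itself prove instability.

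Section 2 states the results. Section 3 introduces the spike-time map, and Sec. 4 describes the locked states. In Sec. 5 we give one sufficient and one necessary condition for stability, from which the thresholds are obtained in Sec. 6. Section 7 discusses what remains open. Appendices A and B contain two technical proofs, and Appendix C treats leaky integrate-and-fire (LIF) neurons.

## 2 Model and main results

The membrane potentials obey
$$\dot u_j=F(u_j)+I_j+gE(t),\qquad j=1,\dots,N. \tag{1}$$
When $u_j$ reaches $1$, the neuron fires and is reset to $0$. Each spike adds $S/N$ to the field $E$, where $S(t)=\alpha^2te^{-\alpha t}$ at time $t>0$ after the spike and $S(t)=0$ for $t\le0$. The velocity field $F$ is of class $C^3$ and positive on $[0,1]$, and $g<1$. The parameters $F,g,\alpha$ do not depend on $N$. The LIF model is $F(u)=a-u$ with $a>1$.

The currents are normalized by $\sum_jI_j=0$. Writing $I_{(1)}\le\dots\le I_{(N)}$ for their sorted values, we define the largest gap and the spread,
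$$\Delta=\max_k\,\big(I_{(k+1)}-I_{(k)}\big),\qquad w=I_{(N)}-I_{(1)}.$$

The infinite homogeneous network has the constant field $1/T_0$. Here $T_0$ is the unique solution of
$$\int_0^1\frac{du}{T_0F(u)+g}=1 \tag{2}$$
for which $\mathcal F=F+g/T_0$ is positive. Let $\dot u_0=\mathcal F(u_0)$ with $u_0(0)=0$, and let $Z_0(s)=1/\mathcal F(u_0(s))$ be the response function. We set
$$\kappa=g\alpha^2\,\frac{F(0)-F(1)}{\mathcal F(0)\mathcal F(1)},\qquad b=\int_0^{T_0}Z_0(s)\,ds,\qquad J=\frac{\kappa T_0^2}{b}.$$
In this notation the SW exponents found in [4] are
$$\lambda(\phi)=-\frac{\kappa}{12N^2}\Big(\frac{6}{1-\cos\phi}-1\Big), \tag{3}$$
and the LW exponents [1] are the zeros of
$$\chi(z)=e^{zT_0}-1-\frac{g}{T_0}\,\frac{\alpha^2z}{(z+\alpha)^2}\int_0^{T_0}Z_0(s)e^{zs}\,ds .$$
Our proofs do not use (3). They use the following hypotheses.

- **(SW)** $\kappa>0$.
- **(LW)** $\chi(z)\ne0$ whenever $\operatorname{Re}z\ge0$ and $z\ne0$.
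- **(NR)** $\chi(2\pi ik/T_0)\neq0$ for all integers $k\ne0$.

The non-resonance condition (NR) follows from (LW). For $g\neq0$ it says that no Fourier coefficient of $Z_0$ vanishes. Excitatory LIF networks always satisfy (SW) and (NR), since $Z_0\propto e^s$. They satisfy (LW) for weak coupling and broad enough pulses [1].

A *locked state* is a periodic solution of (1) in which each neuron fires exactly once per period. It is *stable* if no Floquet multiplier has modulus greater than $1$. It is *exponentially stable* if the trivial multiplier $1$ is simple and all others have modulus less than $1$. It is *$\varepsilon$-asynchronous* if $\sup_t|E(t)-1/T_0|\le\varepsilon$. This last condition allows any firing order, as well as simultaneous spikes.

**Theorem 1.** *Assume (SW) and (NR). For every $\eta>0$ there are $\varepsilon>0$ and $N_0$ such that, if $N\ge N_0$ and a stable $\varepsilon$-asynchronous locked state exists, then*
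$$\Delta\le\Big(\frac83+\eta\Big)\frac{J}{N^3},\qquad w\le\Big(\frac16+\eta\Big)\frac{J}{N^2}. \tag{4}$$

**Theorem 2.** *Assume (SW) and (LW), and let $\varepsilon>0$. For all sufficiently large $N$, there is an exponentially stable $\varepsilon$-asynchronous locked state with cyclic firing order $1,\dots,N$ in each of the following cases.*

*(a) $|I_{j+1}-I_j|\le J/(50N^3)$ for all $j$ modulo $N$.*

*(b) $I_j=JN^{-2}\,\Omega(j/N)+\mathrm{const}$, where $\Omega$ is a fixed $1$-periodic $C^1$ function with $\Omega'<1/6$.*

*In particular, such a state exists, for some firing order, whenever $\Delta\le J/(100N^3)$.*

The last assertion follows from (a) by ordering the neurons upwards through the odd ranks and then downwards through the even ranks.

Part (b) shows that the constant $1/6$ in (4) is sharp, because $\Omega$ may have slope close to $1/6$ on nearly the whole circle. A small current $I$ changes the firing rate of a neuron in the field $1/T_0$ by $bI/T_0^2$. The largest spread of these rates is therefore, to leading order,
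$$\frac{\kappa}{6N^2}=|\lambda(\pi)|.$$

For LIF neurons no assumption on the field is needed.

**Theorem 3.** *Let $F(u)=a-u$, $0<g<1$ and $\alpha>0$, and fix $I_*<a-1$. For every $\eta>0$ there is $N_0$ such that, if $N\geq N_0$, $\max_j|I_j|\le I_*$, and any stable locked state exists, then (4) holds.*

**Corollary.** *In the setting of Theorem 3, assume also (LW). Let $I_j=\sigma_N(\xi_j-\bar\xi)$, where $\bar\xi$ is the sample mean, and suppose that $\max_j|I_j|\le I_*$ with probability tending to $1$. The probability that a stable locked state exists tends to $1$ if $\sigma_N/\sigma_c\to0$ and to $0$ if $\sigma_N/\sigma_c\to\infty$, with $\sigma_c$ as follows.*

| Disorder | $\sigma_c$ |
|---|---|
| evenly spaced, $\xi_j=j/N$ | $N^{-2}$ |
| independent, uniform on $[0,1]$ | $N^{-2}/\ln N$ |
| independent, standard Gaussian | $N^{-3}\sqrt{\ln N}$ |
| values $0$ and $1$, both present | $N^{-3}$ |

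Indeed, the largest spacing of a uniform sample is asymptotic in probability to $\ln N/N$ [9]. That of a Gaussian sample, multiplied by $\sqrt{2\ln N}$, converges in law to a finite positive random variable [10].

## 3 Spike-time map

We linearize in the firing times, as in [6,11]. Consider a locked state of period $T$, with the neurons labelled so that they fire at $0\le t_1\le\dots\le t_N<T$. Let $u_j(s)$ be the potential at time $s$ after the reset, and put
$$Z_j(s)=\frac{1}{\dot u_j(T)}\exp\int_s^TF'(u_j(s'))\,ds',\qquad W_j=Z_j(0)\,\dot u_j(0).$$
The velocities are positive in all the cases we consider. The number $W_j$ is the multiplier of neuron $j$ in the unperturbed field.

Let $y_j^m$ be the displacement of the spike at $t_j+mT$. Differentiating the threshold condition gives
$$y_i^{m+1}=W_iy_i^m+\frac gN\sum_j\sum_{l\le m+1}y_j^l\int_0^TZ_i(s)\,S'\big(t_i+s-t_j+(m-l)T\big)\,ds .$$
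Since $S$ is Lipschitz, this also holds when spikes coincide.

The terms with $l<m$ act through a field $(p_1^m+p_2^mt)e^{-\alpha t}$, with $t$ measured from $mT$. Separating them from the terms with $l=m$ and $l=m+1$, we obtain
$$(1-L)y^{m+1}=(W+U)y^m+Vp^m,\qquad p^{m+1}=Ap^m+Qy^m. \tag{5}$$
Here $W=\operatorname{diag}(W_j)$, the matrix $L$ is strictly lower triangular, and the $2\times2$ matrix $A$ has the double eigenvalue $e^{-\alpha T}$. If $T$ and the $Z_j$ are bounded, the entries of $L,U,Q$ are $O(1/N)$ and those of $V$ are $O(1)$.

Equation (5) defines a matrix $M$ of size $N+2$, whose eigenvalues are the Floquet multipliers. Time translation gives an eigenvector with eigenvalue $1$ and $y=\mathbf 1=(1,\dots,1)$.

We use the scalar product $\langle y,y'\rangle=N^{-1}\sum_j\bar y_jy'_j$ on $\mathbb C^N$ and the standard one on $\mathbb C^2$. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_{HS}$. Since $L$ is triangular, the entries of $(1-L)^{-1}-1$ are $O(1/N)$. For bounded $W$ it follows that
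$$\|M-W\oplus0\|_{HS}=O(1). \tag{6}$$

To find a multiplier $\mu=e^{\lambda T}$ with $\operatorname{Re}\lambda>-\alpha$, we eliminate $p$ and replace $y_j$ by $e^{\lambda t_j}y_j$. This yields $\det(\mu-M)=(\mu-e^{-\alpha T})^2\det\mathcal M(\lambda)$, where
$$\mathcal M(\lambda)_{ij}=(\mu-W_i)\delta_{ij}-\frac gN\int_0^TZ_i(s)e^{\lambda s}\tilde S_\lambda(t_i+s-t_j)\,ds \tag{7}$$
and $\tilde S_\lambda$ is the $T$-periodization of $e^{-\lambda t}S'(t)$.

## 4 Locked-state solutions

Any $T$-periodic pattern of $N$ spikes, whether or not it is a solution, generates a periodic field of mean $1/T$. If the pattern is $\varepsilon$-asynchronous, then $T=T_0+O(\varepsilon)$.

From now on, except in Appendix C, we measure time in units of $T$. This multiplies $F,I_j,\alpha,E$ by $T$. The reference quantities $Z_0,b,\kappa,\chi,J$ are rescaled in the same way with $T_0$, so that $J=\kappa/b$. The $O(\varepsilon)$ difference between the two scalings is absorbed in the error terms.

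Let $\nu=N^{-1}\sum_j\delta_{t_j}$ on the circle $\mathbb R/\mathbb Z$, and let $\mathcal E=E-1$. Then
$$\mathcal E''+2\alpha\mathcal E'+\alpha^2\mathcal E=\alpha^2(\nu-1). \tag{8}$$
Since $\nu\ge0$ and $\mathcal E'$ is bounded, $\mathcal E''$ is bounded below. Together with $\mathcal E=O(\varepsilon)$, this gives $\mathcal E'=O(\sqrt\varepsilon)$. Integrating (8), we find for every arc
$$\nu(\text{arc})=\text{length}+O(\sqrt\varepsilon). \tag{9}$$

### 4.1 The locking curve

**Lemma 1.** *For small $\varepsilon$ and every $\varepsilon$-asynchronous pattern, there is a $1$-periodic function $I(t)$ such that a neuron reset at time $t$ fires next at $t+1$ if and only if its current is $I(t)$. It satisfies $I,I',I''=O(\sqrt\varepsilon)$. The response function $Z(s;t)$ of this neuron differs from $Z_0(s)$ by $O(\sqrt\varepsilon)$ in the Lipschitz norm in $(s,t)$. Its multiplier $W(t)$ satisfies*
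$$W(t)-1=I'(t)\int_0^1Z(s;t)\,ds=-g\int_0^1Z(s;t)\,\mathcal E'(t+s)\,ds. \tag{10}$$
*Moreover, as measures,*
$$I'''=\big(J+O(\sqrt\varepsilon)\big)\,dt-\big(J+O(\sqrt\varepsilon)\big)\,\nu. \tag{11}$$

The proof is in Appendix A. A pattern is a locked state exactly when $I_j=I(t_j)$ for all $j$.

### 4.2 Microscopic variables

We call a sequence of locked states *asynchronous* if $N\to\infty$ and $\varepsilon\to0$ along it. The symbol $o(1)$ refers to such a sequence and is uniform in all indices and variables. Define
$$x_j=Nt_j,\qquad d_j=x_{j+1}-x_j,\qquad h(x)=\frac{N^2}{J}I'(x/N),\qquad h_j=h(x_j),$$
with $x$ and $j$ taken modulo $N$. Lemma 1 becomes
$$h''=1+o(1)-\sum_j\big(1+o(1)\big)\delta_{x_j},\qquad W_j-1=\big(\kappa+o(1)\big)\frac{h_j}{N^2}. \tag{12}$$
Thus $h$ is a chain of nearly parabolic arcs, whatever the velocity field. The trapezoidal rule gives the rescaled current steps,
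$$r_j:=\frac{N^3}{J}(I_{j+1}-I_j)=\int_{x_j}^{x_{j+1}}h\,dx=\frac{d_j}{2}(h_j+h_{j+1})-\big(1+o(1)\big)\frac{d_j^3}{12}. \tag{13}$$

## 5 Linear stability analysis

Throughout this section we consider an asynchronous sequence.

### 5.1 Continuum limit

Let $\mathcal H=H^1(\mathbb R/\mathbb Z)$, with $\langle f,v\rangle=\int(\bar fv+\bar f'v')$. Let $R:\mathcal H\to\mathbb C^N$ be the sampling map $Rf=(f(t_j))_j$. By (9), $R^*R$ converges in norm to $G=(1-\partial_t^2)^{-1}$. Define
$$k(t,t')=g\int_0^1Z(s;t)e^{\lambda s}\tilde S_\lambda(t+s-t')\,ds,\qquad (K_\lambda v)(t)=\int\big(k\,v+\partial_{t'}k\;v'\big)\,dt'.$$
Then (7) reads $\mathcal M(\lambda)=e^\lambda-W-RK_\lambda R^*$. We also define an operator $\Gamma_\lambda$ on $\mathcal H$ by
$$\langle f,\Gamma_\lambda v\rangle=\int c\,(\bar fv+\bar f'v'),\qquad c(t)=g\alpha^2\big(e^\lambda Z(1;t)-Z(0;t)\big).$$
By Lemma 1, $\Gamma_\lambda$ converges in norm to the scalar $\kappa_\lambda=g\alpha^2(e^\lambda Z_0(1)-Z_0(0))$. Note that $\kappa_0=\kappa$.

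**Lemma 2.** *The operator $K_\lambda+\Gamma_\lambda$ converges in Hilbert–Schmidt norm, locally uniformly in $\operatorname{Re}\lambda>-\alpha$. If $K^\infty_\lambda$ denotes the limit of $K_\lambda$, then $e^\lambda-1-GK_\lambda^\infty$ multiplies $e^{2\pi int}$ by $\chi(\lambda+2\pi in)$.*

*Proof.* The function $\tilde S_\lambda$ is piecewise smooth, with a jump $\alpha^2$ at the integers. With $\gamma(s;t)=gZ(s;t)e^{\lambda s}$, we have
$$\partial_{t'}k=-\alpha^2\gamma(\{t'-t\};t)-\int_0^1\gamma(s;t)\,\tilde S_\lambda'(t+s-t')\,ds,$$
where $\{\cdot\}$ is the fractional part and $\tilde S'_\lambda$ is the regular part of the derivative. The first term jumps by $-c$ when $t$ increases through $t'$. Hence $k$, $\partial_tk$, $\partial_{t'}k$ and $\partial_t\partial_{t'}k+c\,\delta(t-t')$ are bounded functions. They are linear in $Z$ and controlled by its Lipschitz norm, so they converge uniformly.

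The form of $K_\lambda+\Gamma_\lambda$ is the sum of four integral forms with these kernels and of $\int c\bar fv$. All five converge in Hilbert–Schmidt norm, the last because the embedding $\mathcal H\subset L^2$ is Hilbert–Schmidt.

The limit kernel depends only on $t-t'$. Its symbol follows from the Fourier coefficients of $\tilde S_\lambda$, which are $\alpha^2z/(z+\alpha)^2$ with $z=\lambda+2\pi in$. ∎

We next remove the trivial multiplier. Since $\mathcal M(0)\mathbf 1=0$, we have $\mathcal M(\lambda)\mathbf 1=\lambda Rf_\lambda$, where
$$f_\lambda=\lambda^{-1}\big[e^\lambda-1-(K_\lambda-K_0)R^*\mathbf 1\big].$$
This function is holomorphic in $\lambda$ and converges in $\mathcal H$ to the constant $\chi(\lambda)/\lambda$. Put $\tilde K_\lambda=K_\lambda-f_\lambda\langle1,\cdot\rangle$ and
$$\tilde{\mathcal M}(\lambda)=e^\lambda-W-R\tilde K_\lambda R^*=\mathcal M(\lambda)\big(1+\lambda^{-1}\mathbf 1\langle\mathbf 1,\cdot\rangle\big). \tag{14}$$
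Then $\det\tilde{\mathcal M}=(1+1/\lambda)\det\mathcal M$. Lemma 2 also holds for $\tilde K_\lambda$, except that the symbol at $n=0$ becomes $(1+1/\lambda)\chi(\lambda)$. At $\lambda=0$ this equals $\chi'(0)=1-gb$, which is positive because $gZ_0=g/(F+g)<1$.

### 5.2 A sufficient condition

**Proposition 1.** *Assume (SW) and (LW). Suppose that $d_j$ and $h_j$ are uniformly bounded, and that there are constants $d_*>0$ and $0<\theta<1$ with $d_j\ge d_*$ and $4h_j\le\theta d_*$ for all $j$. Then the states are exponentially stable for large $N$.*

*Proof.* Otherwise, along a subsequence, $\tilde{\mathcal M}(\lambda)y=0$ with $y\neq0$, $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\pi$. By (6), $\lambda$ is bounded, and we may assume that it converges. Put $\mu=e^\lambda$ and $v=R^*y$.

The piecewise linear interpolant $f$ of $y$ satisfies $\|f\|^2\le(4N^2/d_*+O(1))\|y\|^2$, and $\|y\|^2=\langle f,v\rangle$. We may therefore normalize $\|v\|=1$, and then
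$$\|y\|^2\le4N^2/d_*+O(1). \tag{15}$$
By (12), $\|(W-1)y\|=O(1/N)$. Applying $R^*$ to the eigenvalue equation gives $(\mu-1-R^*R\tilde K_\lambda)v\to0$. The limit operator is injective by (LW) and Lemma 2, so $v\to0$ weakly.

Consequently $v\to0$ uniformly and $(\tilde K_\lambda+\Gamma_\lambda)v\to0$ in norm. Since $1=\langle Rv,y\rangle$, we also have $\|y\|\to\infty$. Taking the scalar product of the eigenvalue equation with $y$, we obtain
$$(\mu-1)\|y\|^2=\langle y,(W-1)y\rangle-\kappa_\lambda+o(1).$$
The right side is bounded, so $\mu-1=O(\|y\|^{-2})$ and $\kappa_\lambda\to\kappa$. By (12) and (15), its real part is at most $-(1-\theta)\kappa+o(1)$. Thus
$$|\mu|^2\le1-\frac{2(1-\theta)\kappa-o(1)}{\|y\|^{2}}<1,$$
a contradiction. ∎

### 5.3 A necessary condition

**Proposition 2.** *Assume (SW) and (NR), and suppose that the states are stable. Let $H=\max(1,\max_jh_j)$. Then, uniformly over real $N$-periodic sequences $\psi$,*
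$$\sum_j\big(1+o(1)\big)h_j(\psi_j-\psi_{j-1})^2\le\big(1+o(1)\big)\sum_jd_j\psi_j^2+o(H)\sum_j(\psi_j-\psi_{j-1})^2. \tag{16}$$

No bound on $d_j$ or $h_j$ is assumed here. The proof, in Appendix B, shows that a suitably scaled resolvent of $M$ is close to a Hermitian matrix in Hilbert–Schmidt norm.

## 6 Locking thresholds

To prove Theorem 1, it is enough to establish (4), with $o(1)$ in place of $\eta$, along every asynchronous sequence of stable states. We do this in Secs. 6.1 and 6.2. Theorem 2 is proved in Sec. 6.3.

### 6.1 The largest gap

Taking for $\psi$ the indicator of a single index in (16) gives
$$(1+o(1))h_j+(1+o(1))h_{j+1}\le(1+o(1))d_j+o(H). \tag{17}$$

We first show that $H$ is bounded. Suppose that $H=h_j\to\infty$ along a subsequence. Since $h$ is convex between spikes, $x_j$ is a global maximum of $h$. By (17), no other neuron fires at $x_j$. The left slope at $x_j$ is nonnegative, so by (12) the right slope is at least $-2$. Hence
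$$h_{j+1}\ge H-2d_j+d_j^2/4>0.$$
Now (17) gives $2H-o(H)\le4d_j-d_j^2/4\le16$, a contradiction. Therefore $h\le C$ everywhere, for some constant $C>0$.

It follows that $h_j+h_{j+1}\le(1+o(1))d_j+o(1)$. This is trivial if either value is below $-C$, and otherwise it follows from (17). Inserting it in (13), we find
$$r_j\le\max_{d\ge0}\Big(\frac{d^2}2-\frac{d^3}{12}\Big)+o(1)=\frac83+o(1).$$
In any cyclic order, some neuron on the lower side of the largest gap is followed by one on the upper side. For that pair $I_{j+1}-I_j\ge\Delta$, which proves the first bound in (4).

### 6.2 The spread

Multiply the first equation of (12) by $h$. Integrating over the whole circle, or over an arc at whose ends $h$ vanishes, gives
$$\sum(1+o(1))h_j=\int(1+o(1))\,h\,dx+\int h'^2\,dx. \tag{18}$$
Since $h\le C$ and $h$ has zero mean, $\int|h|=O(N)$. Equation (18) on the whole circle, together with $h_j\le C$, then gives $\sum|h_j|=O(N)$. The factors $o(1)$ in (18) therefore contribute only $o(N)$. The same holds in (16) for bounded $\psi$.

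Choose an open arc running from a minimum of the locking curve to a maximum, so that $h$ vanishes at its ends. Let its length be $\ell\le N$, and let it contain $n$ spikes. By (9), $n=\ell+o(N)$.

In (16), take $\psi_j=\pm1$ alternately on the intervals between these spikes, and $\psi_j=0$ elsewhere. Every spike in the arc except the first and the last receives the weight $4$. Since $h\le C$, we get
$$4\sum_{\rm arc}h_j\le\ell+o(N).$$

The spikes cut the arc into $n+1$ intervals. On one of length $d$ we have $h''\ge1-o(1)$, and so $\int h'^2\ge(1-o(1))d^3/12$. Using $d^3\ge3d-2$, we obtain
$$\int_{\rm arc}h'^2\ge\frac{3\ell-2(n+1)}{12}-o(N)=\frac{\ell}{12}-o(N).$$
Equation (18) now yields
$$\frac{N^3w}{J}\le\int_{\rm arc}h\le\frac\ell4-\frac\ell{12}+o(N)\le\frac N6+o(N).$$
This completes the proof of Theorem 1. ∎

### 6.3 Construction of stable states

We continue the splay state along the currents $\tau I_j$, $0\le\tau\le1$. Let $\mathcal U$ be the set of $\varepsilon_0$-asynchronous patterns with the prescribed firing order and with $|d_j-1|\le\delta$. Here $\varepsilon_0\le\varepsilon$ is a small constant. In case (a) we take $\delta=1/4$, and in case (b) a small $\delta$ depending on $\Omega$. Modulo time shifts, $\mathcal U$ is compact.

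For $\tau=0$ and large $N$, the set $\mathcal U$ contains a splay state. Indeed, for evenly spaced spikes $I(t_j)$ is independent of $j$ and continuous in the period $T$. As $N\to\infty$ it tends to the current that produces the period $T$ in the constant field $1/T$. By (2), this current changes sign at $T_0$.

We claim that, for large $N$ and all $\tau$, every locked state in $\mathcal U$ lies in the interior of $\mathcal U$ and is exponentially stable. The theorem follows from this claim. The set of $\tau$ for which $\mathcal U$ contains a locked state is closed by compactness. It is open because an orbit whose multiplier $1$ is simple persists under perturbation.

To prove the claim, consider any sequence of such states with $N\to\infty$.

*The sequence is asynchronous.* We have $I(t_j)\to0$, the intervals between spikes shrink, and $I''$ is bounded. Hence $I$ and $I'$ tend to zero uniformly. By (10),
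$$\big(Z(1;t)-Z(0;t)\big)\mathcal E(t)-\int_0^1\partial_sZ(s;t)\,\mathcal E(t+s)\,ds\to0 .$$
As an operator on $L^2$ applied to $\mathcal E$, the left side is within $O(\sqrt{\varepsilon_0})$ of the Fourier multiplier $2\pi in\int_0^1Z_0e^{2\pi ins}ds$. This symbol is nonzero for $n\neq0$ by (NR), and it tends to $Z_0(1)-Z_0(0)\ne0$. Since $\mathcal E$ has zero mean and $\varepsilon_0$ is small, $\mathcal E\to0$ in $L^2$, and hence uniformly. Finally $T\to T_0$, by the uniqueness in (2).

*An equation for the intervals.* Put $q_j=r_j/d_j^2$. Equations (12) and (13) give the one-sided slopes
$$h'(x_j^+)=2q_j-\frac{d_j}3-\frac{2h_j}{d_j}+o(1),\qquad h'(x_j^-)=-2q_{j-1}+\frac{d_{j-1}}3+\frac{2h_j}{d_{j-1}}+o(1).$$
Their difference is $-1+o(1)$, so
$$h_j=\frac{d_jd_{j-1}}{d_j+d_{j-1}}\Big(\frac12-\frac{d_j+d_{j-1}}6+q_j+q_{j-1}\Big)+o(1). \tag{19}$$
Substitute this in (13). With $\beta_\pm=d_{j\pm1}/(d_j+d_{j\pm1})$, the result is
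$$\sum_\pm\Big(\frac{\beta_\pm}2-\frac{d_{j\pm1}}6-\frac{d_j}{12}\Big)=\sum_\pm\big((1-\beta_\pm)q_j-\beta_\pm q_{j\pm1}\big)+o(1). \tag{20}$$

*Case (a).* Here $|q_j|\le\frac{16}9\cdot\frac1{50}+o(1)<\frac1{25}$. The sum on the right of (20) therefore has modulus at most $2/25$.

For $d_j=3/4$ or $5/4$, each summand on the left is decreasing in $d_{j\pm1}\in[3/4,5/4]$. Evaluating at the endpoints shows that the left side is at most $-1/12$ if $d_j=5/4$, and at least $1/12$ if $d_j=3/4$. Since $2/25<1/12$, the state is interior.

With $s=d_j+d_{j-1}$, Eq. (19) gives
$$4h_j\le s\Big(\frac7{12}-\frac s6\Big)+o(1)\le\frac{49}{96}+o(1).$$
Proposition 1 applies with $d_*=3/4$.

*Case (b).* Now $r_j=\tau\Omega'(j/N)+o(1)$, so $r_{j\pm1}=r_j+o(1)$. Writing $d_j=1+\zeta_j$, we expand (20) as
$$\Big(\frac5{12}-r_j\Big)\zeta_j+\Big(\frac1{24}+\frac{r_j}2\Big)(\zeta_{j-1}+\zeta_{j+1})=O(\delta^2)+o(1).$$
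The diagonal coefficient exceeds the sum of the moduli of the other two by
$$\frac5{12}-r_j-\Big|\frac1{12}+r_j\Big|=\min\Big(\frac13-2r_j,\ \frac12\Big).$$
This is bounded away from zero because $\max\Omega'<1/6$. For small $\delta$, no index can therefore have $|\zeta_j|=\delta$, and the state is interior.

Moreover, (19) gives $4h_j=\frac13+4r_j+O(\delta)+o(1)$. For small $\delta$, Proposition 1 applies with $d_*=1-\delta$. This completes the proof of Theorem 2. ∎

## 7 Conclusions

The universal SW spectrum of [4] has a nonlinear counterpart. Near the asynchronous regime all locked states satisfy the same microscopic equations (12) and (13), and the model enters the thresholds only through the scale $J$. When the homogeneous network satisfies (SW) and (LW), gaps between currents are tolerated up to order $N^{-3}$, and a spread of firing rates up to $|\lambda(\pi)|$. The shape of the distribution thus changes the scaling of the threshold with $N$. Up to logarithms, Gaussian disorder is $N$ times more harmful than uniform disorder of the same variance.

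We have not optimized the constants $1/100$ and $8/3$. For velocity fields other than the LIF one, we do not exclude stable locked states with a strongly oscillating field. Finally, our results concern states with one spike per neuron and period. Above the threshold the field may well remain almost constant while the neurons slowly overtake one another, and the description of that regime is open.

## Appendix A. The locking curve

Extend $F$ to a $C^3$ function near $[0,1]$. Let $u(s)$ solve
$$\partial_su=F(u)+I+gE(t+s),\qquad u(0)=0,$$
and put $Y(s)=\exp\int_s^1F'(u)$. Subtracting $g\int_t^{t+s}E$ from $u$ gives an equation that depends on $t$ only through this integral, whose first two $t$-derivatives are $O(\sqrt\varepsilon)$. Hence $u$ is $C^1$ in $(t,I)$, with Lipschitz derivatives.

We have $\partial_Iu(1)=\int Y>0$, and $u(1)=1+O(\varepsilon)$ at $I=0$. The implicit function theorem gives $I(t)$, with $I,I',I''=O(\sqrt\varepsilon)$. The corresponding trajectory is increasing. By comparison, a larger current fires earlier, and a smaller one fires later or never.

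Along $I=I(t)$, the first two $t$-derivatives of $u$ and $Y$ are $O(\sqrt\varepsilon)$. The statement about $Z(s;t)=Y(s;t)/(F(1)+I(t)+gE(t))$ follows.

Differentiating $u(1)=1$ in $t$ gives $\int_0^1Y\,(I'(t)+g\mathcal E'(t+s))\,ds=0$. Also $\partial_s(Y\partial_su)=gY\mathcal E'(t+s)$. These two identities give (10). An integration by parts yields
$$I'(t)\int_0^1Y\,ds=-g\big(1-Y(0;t)\big)\mathcal E(t)-g\int_0^1\varpi(s;t)\,\mathcal E(t+s)\,ds,\qquad \varpi=F'(u)Y.$$
The $t$-derivative of the last integral is
$$\big(\varpi(1;t)-\varpi(0;t)\big)\mathcal E(t)+\int_0^1(\partial_t\varpi-\partial_s\varpi)\,\mathcal E(t+s)\,ds .$$
Since $F\in C^3$, this expression has Lipschitz constant $O(\sqrt\varepsilon)$. Therefore
$$I'''=-g\,\frac{1-Y(0;t)}{\int_0^1 Y\,ds}\,\mathcal E''+O(\sqrt\varepsilon).$$
The fraction equals $(Z_0(1)-Z_0(0))/b+O(\sqrt\varepsilon)$. By (8), $\mathcal E''=\alpha^2(\nu-1)+O(\sqrt\varepsilon)$. This proves (11). ∎

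## Appendix B. Proof of Proposition 2

We use the following variant of Kahan's estimate for nearly Hermitian matrices [12].

**Lemma 3.** *Let $B_0$ be Hermitian, and suppose that all eigenvalues of $B$ have real part at most $c$. Then $\|(B_0-c)_+\|_{HS}\le2\|B-B_0\|_{HS}$.*

*Proof.* Choose an orthonormal basis in which $B$ is triangular, and let $\Lambda\le c$ be the real part of its diagonal. The off-diagonal parts of the Hermitian and anti-Hermitian parts of $B$ have equal Hilbert–Schmidt norms. The anti-Hermitian part has norm at most $\|B-B_0\|_{HS}$, and so does the difference between the Hermitian part and $B_0$. Hence $\|B_0-\Lambda\|_{HS}\le2\|B-B_0\|_{HS}$. With $P=(B_0-c)_+$, we conclude from $\|P\|_{HS}^2=\operatorname{tr}P(B_0-c)\le\operatorname{tr}P(B_0-\Lambda)$. ∎

Put
$$\rho=\max\big(N^{-2},\ \max_j(W_j-1)\big),\qquad \mu=e^\lambda=1+2\rho,\qquad D=\mu-W,$$
with $\lambda$ real. Then $\rho\asymp H/N^2$ and $D\ge\rho$. By Lemma 1, $\rho\to0$ and $\|D\|\to0$. The operator $\Gamma=\Gamma_\lambda$ is self-adjoint and tends to $\kappa>0$. We shall compare the resolvent of $M$ with the Hermitian matrix
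$$\mathcal R=\rho\,\mathcal M_s^{-1},\qquad \mathcal M_s=D+R\Gamma R^*,$$
which satisfies $0<\mathcal R\le1$.

### B.1 Comparison with the symmetric problem

Let $R_1=R\Gamma^{1/2}$ and $X=\Gamma^{-1/2}(\tilde K_\lambda+\Gamma)\Gamma^{-1/2}$, so that $\tilde{\mathcal M}=\mathcal M_s-R_1XR_1^*$. By Lemma 2, $X$ converges in Hilbert–Schmidt norm to an operator $X_\infty$. The operator $1-X_\infty=-\tilde K_0^\infty/\kappa$ is injective, by (NR) and $\chi'(0)>0$. It is therefore invertible.

Set
$$\Theta=(1+R_1^*D^{-1}R_1)^{-1},\qquad \Psi=\rho^{1/2}\mathcal M_s^{-1}R_1=\rho^{1/2}D^{-1}R_1\Theta.$$
Then $R_1^*\mathcal M_s^{-1}R_1=1-\Theta$. Since $D\ge\rho$, we also have $\Psi^*\Psi\le\Theta\le1$.

For each fixed $n$, eventually $D^{-1}\ge n$, and so
$$\limsup\,\langle f,\Theta f\rangle\le\langle f,(1+n\kappa G)^{-1}f\rangle .$$
The right side tends to zero as $n\to\infty$, because $G$ is injective. Thus $\|\Theta f\|\to0$ and $\|\Psi f\|\to0$ for every $f\in\mathcal H$. It follows that $\Theta X$ and $\Psi X$ tend to zero in Hilbert–Schmidt norm. The Woodbury identity now gives
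$$\big\|\rho\tilde{\mathcal M}^{-1}-\mathcal R\big\|_{HS}=\big\|\Psi X(1-X+\Theta X)^{-1}\Psi^*\big\|_{HS}\to0. \tag{21}$$

### B.2 Smooth vectors

Call a vector *smooth* if it equals $(f(t_j))_j$, with $f$ bounded and Lipschitz on $[0,1)$ uniformly in $N$. The function $f$ need not be periodic. We claim that $\|\mathcal Ry\|\to0$, uniformly over smooth vectors $y$ with given bounds.

For periodic $f$ this follows from $\mathcal RR=\rho^{1/2}\Psi\Gamma^{-1/2}$, which tends to zero in norm. In general, cut $f$ off within a distance $\delta$ of the endpoints. By (9), the discarded vector has norm $O(\sqrt\delta)+o(1)$. Since $\|\mathcal R\|\le1$ and $\delta$ is arbitrary, the claim follows.

### B.3 The full map

Make the substitution $y_j\mapsto e^{\lambda t_j}y_j$ in (5), keeping the names of the matrices. The columns of $NL$ and $V$, and the rows of $NQ$, are smooth vectors. For $L$ this holds because $S'$ has bounded variation and $Z$ is Lipschitz. Block elimination gives
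$$(\mu-M)^{-1}=\mathcal A\,\mathcal M(\lambda)^{-1}\mathcal B+0\oplus(\mu-A)^{-1},$$
where
$$\mathcal Ay=\big(y,\,(\mu-A)^{-1}Qy\big),\qquad \mathcal B(y,p)=(1-L)y+V(\mu-A)^{-1}p.$$

Let $\mathbf n$ be the time-translation eigenvector. Its first $N$ components are now $e^{-\lambda t_j}$, and $\mathcal A\mathbf 1=\mathbf n+O(\lambda)$. Let $P$ be the orthogonal projection onto $\mathbf n^\perp$, and put
$$B=\rho P(\mu-M)^{-1}.$$
Since $\mathbf n$ is an eigenvector of $M$, each nonzero eigenvalue of $B$ equals $\rho/(\mu-\mu_k)$ for a multiplier $\mu_k$. By stability, these numbers have modulus at most $1/2$.

Equation (14) gives
$$B=\big(P\mathcal A+\lambda^{-1}P\mathcal A\mathbf 1\langle\mathbf 1,\cdot\rangle\big)\;\rho\tilde{\mathcal M}^{-1}\;\mathcal B+O(\rho),$$
where the last term has rank at most two and $\lambda^{-1}P\mathcal A\mathbf 1$ is bounded. Let $\iota:\mathbb C^N\to\mathbb C^{N+2}$ be the inclusion. The first factor differs from $\iota$ by a bounded number of terms $\mathbf a\langle y,\cdot\rangle$, with $\mathbf a$ bounded and $y$ smooth. The factor $\mathcal B$ differs from $\iota^*$ by the terms containing $L$ and $V$.

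By B.2, all these corrections become negligible in Hilbert–Schmidt norm when multiplied by $\mathcal R$. For instance, $\|\mathcal RL\|_{HS}^2$ is the average of $\|\mathcal Ry\|^2$ over the columns $y$ of $NL$. Together with (21), this shows that
$$\|B-\iota\mathcal R\iota^*\|_{HS}\to0.$$

Lemma 3 yields $\mathcal R\le\frac12+o(1)$, that is, $\mathcal M_s\ge(2-o(1))\rho$. Hence, for all $y$,
$$\langle y,(W-1)y\rangle\le(\kappa+o(1))\|R^*y\|^2+o(\rho)\|y\|^2 .$$
For $y_j=\psi_j-\psi_{j-1}$, summation by parts gives
$$\langle f,R^*y\rangle=-\frac1N\sum_j\psi_j\int_{t_j}^{t_{j+1}}\bar f'\,dt ,$$
so $\|R^*y\|^2\le N^{-3}\sum_jd_j\psi_j^2$. Multiplying by $N^3/\kappa$ and using (12), we obtain (16). ∎

## Appendix C. The LIF model

We return to the original time unit. Since (SW) and (NR) hold, Theorem 3 follows from Theorem 1 once we show that every sequence of stable locked states with $N\to\infty$ and $|I_j|\le I_*$ is asynchronous.

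Integrating (1) over a period gives
$$\frac{1-g}{a+I_*}\le T\le\frac{1-g}{a-1-I_*}.$$
Thus $E$ and $E'$ are bounded, and all velocities lie between two positive constants. In particular (6) holds. Lemma 3, with $B=M$, $B_0=W\oplus0$ and $c=1$, gives
$$\sum_j(W_j-1)_+^2=O(1). \tag{22}$$

Let $\varphi$ be the periodic solution of $\varphi'+\varphi=E$. Solving (1) explicitly, we find
$$\big(a+I_j+g\varphi(t_j)\big)(1-e^{-T})=1,\qquad W_j-1=-\frac{g(1-e^{-T})}{\dot u_j(T)}\,\varphi'(t_j). \tag{23}$$
Pass to a subsequence along which $T$ converges and the spike measure $\nu$ converges weakly. Then $E$, $\varphi$ and $\varphi'$ converge locally uniformly. By (22) and (23), the integral of $\min(\varphi',0)^2$ against $\nu$ over a period is $O(1/N)$. In the limit, therefore, $\varphi'\ge0$ on the support of $\nu$.

On an interval complementary to the support, the limit field is $E=(c_1+c_2t)e^{-\alpha t}$. Here $c_2\ge0$, because $E'+\alpha E\ge0$. So $E'$ changes sign at most once on the interval, and only from positive to negative. Since $(e^t\varphi')'=e^tE'$, the function $e^t\varphi'$ takes its minimum at an endpoint, where it is nonnegative.

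Hence $\varphi'\ge0$ everywhere. A nondecreasing periodic function is constant, so in the limit $\varphi=E=1/T$. The first relation in (23) then shows that the spread of the currents tends to zero. As their mean is zero, the same relation gives $(a+g/T)(1-e^{-T})=1$ in the limit. This is (2) for the LIF model, so $T=T_0$. Every subsequence thus has an asynchronous subsequence, which proves Theorem 3. ∎
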